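\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[top=35mm, bottom=25mm, left=20mm, right=20mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Sph{\mathbb{S}^{d-1}}
\newcommand\X{\mathcal{X}}
\newcommand\mb{\mathbf{B}}
\newcommand{\wb}{\overline w}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\title{{\bf Quasar-Convexity Meets Outliers: Optimal Contamination Rates for Losses of Fixed Order in Noiseless Spherical Regression}}
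\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several robust learning objectives are known to be quasar-convex on uncorrupted data. We ask how much adversarial corruption this property can survive when the loss may be chosen freely. We consider noiseless linear regression with features uniform on the unit sphere of $\R^d$, and locally Lipschitz losses that depend on the features and residuals of $k$ samples at a time. The largest contamination level at which the risk can stay quasar-convex, with the true parameter as its unique minimizer, has order $d^{-1/2}$ for $k=1$, order $d^{-1/3}$ for $k=2$, and order $d^{-1/4}$ for every fixed $k\ge3$. Thus pairs and triples both beat the classical rate of generalized M-estimators, and no further fixed number of samples improves the exponent. The optimal rates for pairs and triples are attained by explicit piecewise linear losses, also on finite samples. Tolerating a constant fraction of outliers requires $k=\Omega(d^{1/4})$. For a fixed total-variation contamination level in $[0.46,1/2)$, the least possible $k$ is $\Theta(d)$.
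\end{abstract}

\section{Introduction}\label{sec:intro}
A training objective for robust learning has two tasks. Its minimizer should not be moved by corrupted samples, and its landscape should lead a local method to that minimizer. Convex losses guarantee the second property, but they handle corrupted features poorly in high dimension. This makes weaker forms of convexity attractive.

One such form is {\it quasar-convexity} \cite{Hardt,Hinder,ABKLY}. Kabgani, Lara, and Ahookhosh \cite{KLA} proposed it as a framework for robust learning and verified it for two alignment objectives. The first averages a stabilized capped loss over single samples, and the second couples the residuals of a whole batch. Both verifications assume that some parameter fits every sample exactly \cite[Section~3]{KLA}, so neither covers data with outliers. The two templates also leave open whether anything is gained by coupling samples. We therefore ask:

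``{\it How many outliers can a quasar-convex objective tolerate, and how does the answer depend on the number of samples that its loss couples?}''

We use the following notion from \cite{Hinder,KLA}.
\begin{definition}[\textbf{(Strong) quasar-convexity}]
Let $\kappa\in(0,1]$ and $\gamma\ge0$. A function $h$ on a convex set is $(\kappa,\gamma)$-strongly quasar-convex with respect to a minimizer $\wb$ if, for all $w$ in the set and all $\theta\in[0,1]$,
\[
h(\theta\wb+(1-\theta)w)\le\kappa\theta h(\wb)+(1-\kappa\theta)h(w)-\theta\left(1-\tfrac{\theta}{2-\kappa}\right)\tfrac{\kappa\gamma}{2}\norm{w-\wb}^2 .
\]
The case $\gamma=0$ is called $\kappa$-quasar-convexity.
\end{definition}

Our model is linear feature alignment with normalized features. A sample is a pair $(x,y)\in\Sph\times\R$. Under the clean law $P_{\wb}$, the feature $x$ has the uniform distribution $\sigma$ and $y=\ip{\wb}{x}$. Vector labels give the same thresholds (Remark~\ref{rem:matrix}). For a tuple $\bxi=((x_i,r_i))_{i\le k}$ of features and residuals and a vector $v\in\R^d$, we write $\bxi\oplus v:=((x_i,r_i+\ip{v}{x_i}))_{i\le k}$.

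\begin{definition}[\textbf{Order and tolerance of a loss}]\label{def:loss}
A loss of order $k$ is a Borel function $\ell:(\Sph\times\R)^k\to\R$ such that, for each $R>0$, there is $L_R<\infty$ with
\[
|\ell(\bxi)|\le L_R,\qquad |\ell(\bxi\oplus v)-\ell(\bxi)|\le L_R\norm v
\]
whenever all residuals involved lie in $[-R,R]$. Its risk under a compactly supported law $P$ is
\[
h_P(w):=\int\ell\big((x_i,\ip{w}{x_i}-y_i)_{i\le k}\big)\,dP^{\otimes k}.
\]
The loss tolerates $\eps\in[0,1]$ if, for every $\wb\in\R^d$ and every such $P$ with $\TV(P,P_{\wb})\le\eps$, the point $\wb$ is the unique minimizer of $h_P$ and $h_P$ is $\kappa$-quasar-convex with respect to $\wb$ for some $\kappa>0$. We denote by $\eps_k(d)$ the supremum of the levels tolerated by losses of order $k$.
\end{definition}

The loss may depend on $d$ and $\eps$, and it need not be smooth, convex, nonnegative, or efficiently computable. Outliers may have arbitrary unit features and arbitrary labels. The stabilized capped loss $\min\{|r|,\tau\}+\mu r^2$ of \cite{KLA} tolerates no positive level, since a sufficiently large label moves its minimizer. Our main result describes what the best losses achieve.

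\begin{theorem}[\textbf{Contamination thresholds}]\label{thm:main}
There are universal constants $c,C,d_0>0$ such that the following statements hold for $d\ge d_0$.
\begin{enumerate}[label=(\textbf{\alph*}), font=\normalfont\bfseries, leftmargin=0.7cm]
\item $m_d-\sqrt{m_d/d}\le\eps_1(d)\le m_d$, where $m_d:=\int|\ip{e_1}{x}|\,d\sigma\sim\sqrt{2/(\pi d)}$.
\item $c\,d^{-1/3}\le\eps_2(d)\le C\,d^{-1/3}$.
\item $c\,d^{-1/4}\le\eps_k(d)\le C\,k\,d^{-1/4}$ for every $k\ge3$.
\item No loss of order $k\le cd$ tolerates $0.46$. Every $\eps<1/2$ is tolerated by a loss of order $\lceil Cd/(1-2\eps)^2\rceil$.
\end{enumerate}
\end{theorem}

Part (a) is essentially classical and serves as the baseline. Our contributions are the other three parts:
\begin{itemize}[leftmargin=*]
\item {\bf (Coupling two or three samples improves the rate)} For $k\in\{2,3\}$ and a suitable small $\lambda>0$, the optimal rate is attained by
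\begin{equation}\label{eq:loss}
\ell_k(\bxi):=\Big(\lambda+\sgn\big(\ip{x_1}{x_2}\,r_1r_2\big)\Big)\min_{i\le k}|r_i| .
\end{equation}
Its contaminated risk is quasar-convex on $\R^d$ and strongly quasar-convex on every ball around $\wb$. For $k=3$, this holds with high probability on $O(d^{3/2})$ samples, even if the adversary inspects them first (Section~\ref{sec:upper}).
\item {\bf (The improvement stops at triples)} We prove matching impossibility results for all losses of each fixed order, and show that the order must grow polynomially with $d$ at constant contamination. These results hold for every $\kappa>0$, and even for risks that are merely nondecreasing along rays from their unique minimizer $\wb$. In parts (a)--(c), the adversary only adds outliers (Section~\ref{sec:lower}).
\end{itemize}

\subsection{Related work}
{\bf Robust losses and their landscapes.}
The closest earlier result is due to Martin, Yohai, and Zamar \cite{MYZ}. For spherical designs, they identified least absolute deviations with normalized features as the most bias-robust generalized M-estimator. Its breakdown point has order $d^{-1/2}$, and Theorem~\ref{thm:main}(a) is the counterpart of this fact in our setting. Landscapes of nonconvex single-sample losses are studied in \cite{MBM} and, under gross errors, in \cite{ZMSX}. Losses on pairs of residuals appear in generalized S-estimation \cite{CRH}, and losses on pairs and triples are used in distillation \cite{Park}. We know of no earlier fixed-order loss that stays quasar-convex beyond the rate $d^{-1/2}$ in this model, and of no impossibility result covering all losses of an order $k\ge2$.

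{\bf High-dimensional robust estimation.}
Robust regression with a small constant fraction of outliers can be solved in polynomial time; see, e.g., \cite{DKoS}. Benign landscapes at constant contamination are also known for spectral objectives in the sample weights \cite{CDGS,ZJS}. These methods do not minimize a risk of fixed order, so our bounds do not apply to them. They rest on the principle that outliers which shift a mean become visible in second moments. The sign term in \eqref{eq:loss} adapts that principle.

{\bf Lower-bound techniques.}
Section~\ref{sec:general} uses hidden-direction distributions with matched Hermite moments. This construction comes from statistical query lower bounds \cite{DKS}, with regression versions in \cite{DKoS,DKPPS}. Expansions by the number of samples involved appear in \cite{BBHLS}, and the use of Markov's inequality to bound a degree from below follows the polynomial method \cite{NS}. A small statistical advantage does not suffice here, because an arbitrarily small positive slope is compatible with quasar-convexity. We therefore need a further argument that forces the slope to change sign.

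\section{Preliminaries and notation}\label{sec:prelim}
The letters $c,C$ denote positive universal constants that may change between occurrences, and $O(\cdot)$ hides such constants. The dimension $d$ always exceeds a sufficiently large universal constant. We write $\mb(w,R)$ for a Euclidean ball, $|\nu|$ for the mass of a positive measure, and $\delta_\xi$ for a point mass. We set $\TV(P,P'):=\sup_A|P(A)-P'(A)|$ and $\sgn 0:=0$. If $|\nu|\le\eps$, then $(P+\nu)/(1+|\nu|)$ is within distance $\eps$ of the probability measure $P$. A coordinate $t$ of a uniform point on $\Sph$ satisfies $\E t^2=1/d$ and has density $c_d(1-t^2)^{(d-3)/2}$ with $c_d\le\sqrt d$.

We need four standard facts.

\begin{fact}[{\bf Uniform deviations}]\label{fact:vc}\cite[Chapters~4 and~8]{Vershynin}
For $N$ independent samples and a class of sets of VC dimension $O(d)$, all empirical frequencies are within $C\sqrt{d/N}$ of the probabilities, with probability at least $1-e^{-d}$. If $N\ge Cd$ points are drawn from $\sigma$, then $N^{-1}\sum_ix_ix_i^\top\preceq(2/d)I$ with probability at least $1-e^{-d}$.
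\end{fact}

\begin{fact}[{\bf V.~Markov's inequality}]\label{fact:markov}\cite[Section~5.2]{BE}
A real polynomial of degree at most $k$ that is bounded by $1$ in absolute value on $[-1,1]$ has $j$-th derivative bounded there by $k^{2j}/(2j-1)!!$. Consequently, if it is instead bounded by $1$ on $[0,1]$, its $j$-th Taylor coefficient at $0$ is at most $(4k^2)^j/(2j)!$ in absolute value.
\end{fact}

Let $\Gamma:=\mathcal N(0,1)$, and let $H_0=1$, $H_1(t)=t$, $H_2,\dots$ be its orthonormal Hermite polynomials.

\begin{fact}[{\bf Hermite polynomials}]\label{fact:hermite}\cite{ODonnell,Indritz}
We have $|H_n(t)|\le e^{t^2/4}$ and $\int H_n\,d\mathcal N(b,1)=b^n/\sqrt{n!}$. For $0<\vartheta<1$, the density of $\mathcal N(\vartheta a,1-\vartheta^2)$ with respect to $\Gamma$ is $\sum_n\vartheta^nH_n(a)H_n(\cdot)$. For unit vectors $u,u'$ and $z\sim\mathcal N(0,I)$, the expectation of $H_n(\ip uz)H_m(\ip{u'}z)$ equals $\ip{u}{u'}^n$ if $m=n$, and $0$ otherwise.
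\end{fact}

\begin{fact}[{\bf Gauss quadrature}]\label{fact:gauss}\cite{GW}
Let $\mathcal L$ be a linear functional on real polynomials of degree at most $7$, with $\mathcal L(f^2)>0$ for all nonzero $f$ of degree at most $3$. Then $\mathcal L$ is integration against a positive measure with four atoms. The atoms are the eigenvalues of the quadratic form $\mathcal L(tf^2)$ relative to $\mathcal L(f^2)$. Atoms and weights depend continuously on $\mathcal L$.
\end{fact}

\subsection{Quasar-convexity and radial slopes}
All of our constructions are verified by bounding the slope along rays.

\begin{lemma}[\textbf{A radial slope gives quasar-convexity}]\label{lem:slope}
Let $h:\R^d\to\R$ be $2$-Lipschitz and let $\alpha>0$. Suppose that $\frac{d}{ds}h(\wb+su)\ge\alpha$ for every unit vector $u$ and almost every $s>0$. Then $\wb$ is the unique minimizer of $h$. With respect to $\wb$, the function is $\frac\alpha4$-quasar-convex on $\R^d$ and $(\frac\alpha4,\frac4R)$-strongly quasar-convex on $\mb(\wb,R)$ for every $R>0$.
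\end{lemma}
\begin{proof}
Let $s=\norm{w-\wb}$. The hypothesis gives $h(w)-h(\theta\wb+(1-\theta)w)\ge\alpha\theta s$, and $\theta=1$ shows uniqueness. With $\kappa=\alpha/4$, the Lipschitz bound gives $\kappa\theta(h(w)-h(\wb))\le\alpha\theta s/2$. If $s\le R$ and $\gamma=4/R$, then also $\theta\kappa\gamma s^2/2\le\alpha\theta s/2$.
\end{proof}

For the impossibility results, we say that a loss {\it weakly tolerates} $\eps$ if, for all $\wb$ and $P$ as in Definition~\ref{def:loss}, the risk $h_P$ has the unique minimizer $\wb$ and is nondecreasing along each ray from $\wb$. Quasar-convexity gives $h(\theta\wb+(1-\theta)w)\le h(w)$, so tolerance implies weak tolerance.

\section{Quasar-convex losses for contaminated data}\label{sec:upper}
This section proves the positive half of each part of Theorem~\ref{thm:main}.

\subsection{Sign-coupled losses of orders two and three}
On each orthant of residuals, the loss \eqref{eq:loss} is a multiple of $\min_i|r_i|$, and it vanishes on the boundary of the orthant. For $\lambda\in(0,1]$, it is therefore continuous, piecewise linear, and $2$-Lipschitz in the residuals for the maximum norm. Its risk is $2$-Lipschitz in $w$.

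Consider a ray with direction $u$ and an outlier with $t=\ip ux$. Through the term $\lambda$, the outlier can lower the slope by an amount proportional to $\lambda|t|$. Its interaction with the clean samples raises the slope by an amount proportional to $t^2$, so the net loss is only $O(\lambda^2)$. The minimum in \eqref{eq:loss} limits the influence of outliers whose residuals exceed all clean ones. The next lemma quantifies the interaction.

\begin{lemma}[\textbf{Truncated sign correlation}]\label{lem:corr}
Let $u,x\in\Sph$ and $b\ge0$. Write $t=\ip ux$ and $t'=\ip u{x'}$, and define
\[
p(b):=\sigma(|t'|>b),\qquad q(x,b):=\int_{|t'|>b}\sgn\big(\ip{x}{x'}\,t'\big)\,d\sigma(x').
\]
Then $t\,q(x,b)\ge\frac2\pi\,p(b)\,t^2$ and $|q(x,b)|\le\min\{|t|,p(b)\}$.
\end{lemma}
\begin{proof}
Since $q$ is odd in $x$, we may assume $t\ge0$. We have $\ip x{x'}=tt'+\sqrt{1-t^2}\sqrt{1-t'^2}\,\chi$, where $\chi$ is symmetric, has no atoms, and is independent of $t'$. Hence $q(x,b)=\E[f(|t'|)\mathbf 1\{|t'|>b\}]$, where
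\[
f(a):=\Pr\Big(\sqrt{1-t^2}\,|\chi|<ta/\sqrt{1-a^2}\Big)
\]
is nondecreasing with values in $[0,1]$. It follows that $p(b)q(x,0)\le q(x,b)\le\min\{q(x,0),p(b)\}$. A uniformly random hyperplane separates $u$ from $x$ with probability $\arccos(t)/\pi$. Thus $q(x,0)=\frac2\pi\arcsin t\in[\frac2\pi t,t]$.
\end{proof}

To treat population and empirical risks together, call a probability measure $\mu$ on $\Sph$ {\it $\eps$-regular} if $\int xx^\top d\mu\preceq(2/d)I$ and $|\mu(A)-\sigma(A)|\le\eps$ for every intersection $A$ of two open or closed half-spaces. The measure $\sigma$ is $\eps$-regular for all $\eps$. Let $P_{\mu,\wb}$ be the law of $(x,\ip{\wb}x)$ for $x\sim\mu$.

\begin{theorem}[\textbf{Quasar-convexity under contamination}]\label{thm:upper}
There is a universal constant $c_0>0$ with the following property. Let $k\in\{2,3\}$ and $\eps=c_0d^{-1/(k+1)}$. In \eqref{eq:loss}, take $\lambda=d^{-1/6}$ if $k=2$ and $\lambda=d^{-1/4}$ if $k=3$. If $\mu$ is $\eps$-regular and $P$ is compactly supported with $\TV(P,P_{\mu,\wb})\le\eps$, then $h_P$ satisfies the hypothesis of Lemma~\ref{lem:slope} with $\alpha=c\,d^{-k/(k+1)}$.
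\end{theorem}
\begin{proof}
We take $c_0\le1$, so that $\eps\le\lambda$. The constants below do not depend on $c_0$. Write $P=P_{\rm c}+P_{\rm o}$, where $P_{\rm c}:=P\wedge P_{\mu,\wb}$ is the clean part and $|P_{\rm o}|\le\eps$. Fix a unit vector $u$. For a sample $(x,y)$, put $t=\ip ux$ and $r=\ip{\wb+su}x-y$. Under $P_{\rm c}$ we have $r=st$, and hence $t\sgn r=|t|$.

We first record two estimates for the clean part:
\begin{equation}\label{eq:clean}
\int|t|\,dP_{\rm c}\le\sqrt{2/d},\qquad \int p(|t|)^2\,|t|\,dP_{\rm c}\ge c/\sqrt d .
\end{equation}
The first follows from the Cauchy--Schwarz inequality. For the second, choose $b_1<b_2$ with $p(b_1)=3/4$ and $p(b_2)=1/4$. The bound on the density of $t$ gives $b_1\ge c/\sqrt d$, and regularity gives $P_{\rm c}(b_1<|t|\le b_2)\ge1/2-3\eps\ge1/4$.

Regularity and the bound on the total variation also give, uniformly in $x\in\Sph$ and $b\ge0$,
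\begin{equation}\label{eq:approx}
P(|r'|>sb)=p(b)+O(\eps),\qquad \int_{|r'|>sb}\sgn\big(\ip x{x'}r'\big)\,dP(x',y')=q(x,b)+O(\eps).
\end{equation}
Indeed, on clean samples each integrand is a signed sum of at most four indicators of intersections of two half-spaces. The same estimates hold with $|r'|\ge sb$ in place of $|r'|>sb$.

For a tuple of samples, let $I$ be the smallest index that minimizes $|r_i|$. Except at finitely many $s$, the derivative of its loss with respect to $s$ is
\[
\big(\lambda+\sgn(\ip{x_1}{x_2}r_1r_2)\big)\,t_I\sgn r_I .
\]
By Fubini's theorem, the slope $D(s):=\frac d{ds}h_P(\wb+su)$ is the expectation of this expression for almost every $s$. We discard the countably many $s$ with $P(r=0,\ t\ne0)>0$. We now split the expectation according to the value $i$ of $I$, fix the $i$-th sample, and integrate over the others. Write $x,t,r$ for the data of the fixed sample, and put $p=p(|r|/s)$ and $q=q(x,|r|/s)$. The event $I=i$ restricts each other sample separately to $|r'|>|r|$ or to $|r'|\ge|r|$, so \eqref{eq:approx} applies.

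{\it Order two.} Each index contributes $t(\lambda p\sgn r+q+O(\eps))$. Thus $D(s)=\int\Phi\,dP$ with
\[
\Phi=2\lambda p\,t\sgn r+2tq+O(\eps|t|).
\]
By Lemma~\ref{lem:corr}, every sample satisfies $\Phi\ge2p(\frac2\pi t^2-\lambda|t|)-C\eps\ge-C(\lambda^2+\eps)$. We use this bound on $P_{\rm o}$. On $P_{\rm c}$, we use $tq\ge0$ and \eqref{eq:clean}. This yields
\[
D(s)\ge\frac{c\lambda-C\eps}{\sqrt d}-C\eps(\lambda^2+\eps)\ge(c-Cc_0)\,d^{-2/3}.
\]

{\it Order three.} Each of the indices $1$ and $2$ contributes $t\,(p+O(\eps))\,(\lambda p\sgn r+q+O(\eps))$. The index $3$ contributes $t\sgn(r)\,\big(\lambda(p+O(\eps))^2+B\big)$, where
\[
B:=\iint_{|r_1|,|r_2|>|r|}\sgn\big(\ip{x_1}{x_2}r_1r_2\big)\,dP\,dP .
\]
To bound $B$, integrate over the second sample first. Then use $|q(x_1,|r|/s)|\le|t_1|$ on $P_{\rm c}$ and $|q(x_1,|r|/s)|\le p$ on $P_{\rm o}$. Since $\lambda^2=d^{-1/2}$ and $\eps\le\lambda$,
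\[
|B|\le\int_{|r_1|>|r|}\big(|q(x_1,|r|/s)|+C\eps\big)\,dP\le\sqrt{2/d}+\eps p+C\eps(p+C\eps)\le C(\eps p+\lambda^2).
\]
Together with $|q|\le p$, this gives $D(s)=\int\Phi\,dP$ with
\[
\Phi=3\lambda p^2\,t\sgn r+2p\,tq+O\big((\eps p+\lambda^2)|t|\big).
\]
Every sample satisfies $\Phi\ge\frac4\pi(pt)^2-C\lambda p|t|-C\lambda^2\ge-C\lambda^2$. Treating $P_{\rm c}$ and $P_{\rm o}$ as before, we obtain, for large $d$,
\[
D(s)\ge\frac{c\lambda-C(\eps+\lambda^2)}{\sqrt d}-C\eps\lambda^2\ge(c-Cc_0)\,d^{-3/4}.
\]
In both cases, a sufficiently small $c_0$ proves the claim.
\end{proof}

Taking $\mu=\sigma$ gives the left inequalities in Theorem~\ref{thm:main}(b) and (c), because a loss of order $3$ can be viewed as a loss of any larger order. Taking an empirical measure gives the following result.

\begin{corollary}[\textbf{Finite samples}]
Let $k$, $\eps$, and $\lambda$ be as in Theorem~\ref{thm:upper}, and draw $N\ge Cd^{1+2/(k+1)}$ samples from $P_{\wb}$. With probability at least $1-2e^{-d}$, the following holds for every replacement of at most $\eps N$ samples by points of $\Sph\times\R$. The average of $\ell_k$ over all $N^k$ tuples has the unique minimizer $\wb$. It is $\kappa$-quasar-convex on $\R^d$ and $(\kappa,4/R)$-strongly quasar-convex on each $\mb(\wb,R)$, with $\kappa=c\,d^{-k/(k+1)}$.
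\end{corollary}
\begin{proof}
Intersections of two half-spaces have VC dimension $O(d)$. By Fact~\ref{fact:vc}, the empirical law $\mu$ of the clean features is $\eps$-regular with the stated probability. Apply Theorem~\ref{thm:upper} to the empirical law of the modified samples.
\end{proof}

\subsection{Losses of order one and of linear order}
The two remaining constructions are simple. The second one is a consensus rule, and we make no claim about its computational cost.

\begin{proposition}[\textbf{The two extreme orders}]\label{prop:extreme}
The loss $|r_1|$ tolerates every $\eps<m_d-\sqrt{m_d/d}$. If $\eps<1/2$ and $k\ge Cd/(1-2\eps)^2$, then some loss of order $k$ tolerates $\eps$.
\end{proposition}
\begin{proof}
For $|r_1|$, the clean radial slope is $m_d$. By the Cauchy--Schwarz inequality, removing mass $\eps$ lowers it by at most $\sqrt{\eps/d}$. Adding mass $\eps$ lowers it by at most $\eps$. Lemma~\ref{lem:slope} gives the first claim.

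For the second, fix $b>0$ with $\sigma(|\ip{e_1}x|<b)\le1/2-\eps$. Say that a tuple supports $v\in\R^d$ if the set $J=\{i:r_i=\ip v{x_i}\}$ has more than $k/2$ elements and $\max_{i\in J}|\ip u{x_i}|\ge b$ for all unit $u$. Put $\ell(\bxi)=\norm v$ if $\bxi$ supports exactly one vector $v$, and $\ell(\bxi)=0$ otherwise. This function is semialgebraic and at most $\max_i|r_i|/b$. Passing to $\bxi\oplus v'$ translates the supported vectors by $v'$, so $\ell$ is a loss that is $1$-Lipschitz in $w$.

The sets $\{(x,y):y=\ip{w'}x,\ |\ip ux|\ge b'\}$, indexed by $(w',u,b')$, have VC dimension $O(d)$. By Fact~\ref{fact:vc}, with probability at least $3/4$ their frequencies among $k$ samples from $P$ differ from their probabilities by less than $1/2-\eps$. On this event, $\wb$ fits more than half of the samples. Each $w'\ne\wb$ fits fewer than half, because $P(y=\ip{w'}x)\le\eps$. Moreover, each set indexed by $(\wb,u,b)$ with $\norm u=1$ has probability at least $1/2$ and so contains a sample. Hence the loss equals $\norm{w-\wb}$ for all $w$ on this event. The radial slope of $h_P$ is therefore at least $3/4-1/4$, and Lemma~\ref{lem:slope} applies.
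\end{proof}

\section{Limits for all losses of a given order}\label{sec:lower}
We now prove the impossibility half of Theorem~\ref{thm:main}. Symmetrizing a loss over its $k$ arguments does not change its risk, so all losses in this section are symmetric.

\subsection{From losses to gradient kernels}
We record a sample $(x,y)$ as $\xi=(x,r)$, where $r=-y$ is its residual at $w=0$. Then $h_P(w)=\int\ell(\bxi\oplus w)\,dP^{\otimes k}$. Let $\X:=\Sph\times[-1,1]$. For $\norm v\le1$, let $Q_v$ be the law of $(x,\ip vx)$ with $x\sim\sigma$. It is supported on $\X$ and is the clean law for the target $\wb=-v$.

For $0<\tau<1/2$, fix a smooth radial probability density $\varphi_\tau$ supported in $\mb(0,\tau)$. Define
\[
g_\tau(\bxi):=\nabla_v\Big|_{v=0}\int\ell(\bxi\oplus(v+\zeta))\,\varphi_\tau(\zeta)\,d\zeta,\qquad G_\tau(Q):=\int g_\tau\,dQ^{\otimes k},
\]
where $Q$ is a finite measure on $\X$. The kernel $g_\tau$ is Borel and symmetric, and $g_\tau(\bxi)$ lies in the span of the features of $\bxi$. Its supremum norm on $\X^k$ satisfies $\norm{g_\tau}_\infty\le L$, where $L:=L_2$ comes from Definition~\ref{def:loss}.

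\begin{lemma}[\textbf{Smoothed slopes}]\label{lem:smooth}
Let $\ell$ weakly tolerate $\eps$. Then $\liminf_{\tau\downarrow0}\norm{g_\tau}_\infty>0$. Moreover, let $u\in\Sph$ and $s\in(0,1]$, and let $Q$ be a positive measure on $\X$ with $0<|Q|\le2$ and $\TV(Q/|Q|,Q_{su})\le\eps$. Then
\begin{equation}\label{eq:sign}
\ip{G_\tau(Q)}u\ge-2^kL\tau/s .
\end{equation}
\end{lemma}
\begin{proof}
Let $h$ be the clean risk for the target $0$. For $\norm v\le1$ we have $\nabla(h*\varphi_\tau)(v)=G_\tau(Q_v)$, so $h*\varphi_\tau$ is $\norm{g_\tau}_\infty$-Lipschitz on the unit ball. Letting $\tau\downarrow0$ gives $\liminf\norm{g_\tau}_\infty\ge h(e_1)-h(0)>0$.

Next, put $P=Q/|Q|$. The risk $h_P$ is $L$-Lipschitz on the unit ball and nondecreasing along rays from $-su$. Hence $\ip{\nabla h_P(\zeta)}{\zeta+su}\ge0$ at each point of differentiability. Thus $\ip{\nabla h_P(\zeta)}u\ge-L\tau/s$ almost everywhere in $\mb(0,\tau)$. Integrate against $\varphi_\tau$ and use $G_\tau(Q)=|Q|^kG_\tau(P)$.
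\end{proof}

\begin{proposition}[\textbf{Single samples}]\label{prop:one}
No loss of order $1$ weakly tolerates a level $\eps>m_d$.
\end{proposition}
\begin{proof}
Suppose that one does. Let $S(u):=\max\{0,\sup_{\xi\in\X}\ip{g_\tau(\xi)}u\}$ and $\overline S:=\int S\,d\sigma$. Then $\overline S\ge\frac12m_d\norm{g_\tau}_\infty$. Applying \eqref{eq:sign} to $Q_u$ and to all measures $Q_u+\eps\delta_\xi$ gives
\[
\eps S(-u)\le\ip{G_\tau(Q_u)}u+2L\tau .
\]
Let $u$ and $x$ be independent and uniform, and put $t=\ip ux$. Then $t$ is independent of $x$, and $\E[u\mid x,t]=tx$. Therefore
\[
\E\ip{G_\tau(Q_u)}u=\E\ip{g_\tau(x,t)}{tx}\le\E\big[|t|\,S(\sgn(t)x)\big]=m_d\overline S .
\]
It follows that $(\eps-m_d)\overline S\le2L\tau$. Hence $\norm{g_\tau}_\infty\to0$, which contradicts Lemma~\ref{lem:smooth}.
\end{proof}

\subsection{Pairs}
For pairs we combine two contaminations. An outlier with a small residual forces the clean slope to be small. Two outliers with much larger residuals then overcome that slope.

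\begin{theorem}[\textbf{The cube-root barrier}]\label{thm:two}
If a loss of order $2$ weakly tolerates $\eps$, then $\eps\le Cd^{-1/3}$.
\end{theorem}
\begin{proof}
We may assume $\eps\ge2/\sqrt d$. Averaging $\ell$ over simultaneous orthogonal transformations of its features preserves weak tolerance, so we also assume that $\ell$ is invariant under them. The clean risk at distance $s$ from the target is then a function $\psi(s)$ of $s$ alone.

Let $M$ be the least constant such that $|\ell(\bxi\oplus v)-\ell(\bxi)|\le M\norm v$ whenever all residuals involved lie in $(-1,1)$. It is finite, and it is positive because the clean risk has a unique minimizer. For fixed $\bxi$, the admissible $v$ form an open convex set, so mollification gives
\begin{equation}\label{eq:M}
M=\sup\big\{\norm{g_\tau(\xi_1,\xi_2)}:\ 0<\tau<\tfrac12,\ \max\{|r_1|,|r_2|\}+\tau<1\big\}.
\end{equation}
Put $\Theta:=\frac1{\eps d}+\frac\eps{\sqrt d}$.

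{\it Step 1: the clean slope is small.} We claim that
\begin{equation}\label{eq:near}
\psi(s)-\psi(0)\le CM\Theta s,\qquad 0<s<1/2 .
\end{equation}
Fix such an $s$, a unit vector $u$, and $\tau\in(0,1/2)$. Let $\rho=\ip x{x'}\in(-1,1)$ and $|r|,|r'|\le s$. By symmetry and invariance, there is a Borel function $A$ with
\[
g_\tau((x,r),(x',r'))=A(\rho;r,r')\,x+A(\rho;r',r)\,x',\qquad|A(\rho;r,r')|\le M/\sqrt{1-\rho^2}.
\]
The bound follows by projecting orthogonally to $x'$. For $x$ with $\ip ux=\theta$, define
\[
a(\theta,r):=\E\,A(\ip x{x'};r,st'),\qquad x'\sim\sigma,\quad t'=\ip u{x'} .
\]
We first show that
\begin{equation}\label{eq:a-lip}
|a(\theta,r)-a(0,r)|\le CM|\theta|,\qquad|\theta|\le1 .
\end{equation}
For $|\theta|>1/2$, this follows from $|a|\le M\,\E(1-\rho^2)^{-1/2}\le CM$. For $|\theta|\le1/2$, the pair $(\rho,t')$ has density
\[
f_\theta(\rho,t')=\frac{d-2}{2\pi\sqrt{1-\theta^2}}\,(1-Z)_+^{(d-4)/2},\qquad Z:=\frac{\rho^2-2\theta\rho t'+t'^2}{1-\theta^2}.
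\]
Here $Z$ is the squared norm of the projection of $x'$ onto the span of $u$ and $x$. It has the law $\mathrm{Beta}(1,\frac{d-2}2)$, and $\rho^2,t'^2\le Z$. Hence $|\partial_\theta Z|\le4Z$ and $|\partial_\theta f_\theta|\le Cf_\theta\,(1+dZ/(1-Z))$. Therefore
\[
\int|A|\,|\partial_\theta f_\theta|\le CM\,\E\Big[(1-Z)^{-1/2}\Big(1+\frac{dZ}{1-Z}\Big)\Big]\le CM,
\]
and integration in $\theta$ proves \eqref{eq:a-lip}.

Let $a^*:=\sup_{|r|\le s}|a(0,r)|$. With $t=\ip ux$ and $x\sim\sigma$, estimate \eqref{eq:a-lip} gives
\begin{equation}\label{eq:signal}
\ip{G_\tau(Q_{su})}u=2\,\E[t\,a(t,st)]\le 2a^*/\sqrt d+CM/d .
\end{equation}
Now take an outlier $\xi=(x,r)$ with $|r|\le s$ and $\ip ux=\theta$. Since $g_\tau(\xi,\xi)$ is a multiple of $x$, we have $\ip{g_\tau(\xi,\xi)}u\le M|\theta|$. By \eqref{eq:a-lip} and the Cauchy--Schwarz inequality,
\[
\int\ip{g_\tau(\xi,\cdot)}u\,dQ_{su}=\theta a(\theta,r)+\E[t'A(\rho;st',r)]\le\theta a(0,r)+CM\big(\theta^2+d^{-1/2}\big).
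\]
Choose $|\theta|=2/(\eps\sqrt d)\le1$, with sign opposite to that of $a(0,r)$. Apply \eqref{eq:sign} to $Q_{su}+\eps\delta_\xi$, expand the quadratic map $G_\tau$, and let $|a(0,r)|$ approach $a^*$. This yields
\[
-4L\tau/s\le2a^*/\sqrt d-4a^*/\sqrt d+CM\Theta .
\]
Substituting this bound on $a^*$ into \eqref{eq:signal} gives $\ip{G_\tau(Q_{su})}u\le CM\Theta+4L\tau/s$. The left side is the radial derivative of the mollified clean risk at distance $s$. Integrate over $[s_0,s]$, let $\tau\downarrow0$, and then let $s_0\downarrow0$. This proves \eqref{eq:near}.

{\it Step 2: two distant outliers overcome the slope.} Fix $\tau,\xi_1,\xi_2$ as in \eqref{eq:M}, and a positive measure $\nu$ on $\{\xi_1,\xi_2\}$ with $|\nu|\le\eps$. Define
\[
F_\nu(w):=2\iint\ell\big((x,r+\ip wx),(x',0)\big)\,d\nu(x,r)\,d\sigma(x')+\int\ell(\bxi\oplus w)\,d\nu^{\otimes2}(\bxi).
\]
For $\zeta\in\mb(0,\tau)$, add $\nu$ to the clean law with target $\zeta$. Up to the factor $(1+|\nu|)^{-2}$, the resulting risk at $\zeta$ is $\psi(0)+F_\nu(\zeta)$. At $\zeta+su$ it is $\psi(s)+F_\nu(\zeta+su)$, except that the clean residual in the mixed term is $st'$ instead of $0$.

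A shift orthogonal to $x$ of length $s|t'|/\sqrt{1-\ip x{x'}^2}$ changes that residual to $0$ and leaves the other one fixed. For small $s$, the discrepancy is therefore at most $CM\eps s/\sqrt d$. Since $\zeta$ minimizes the risk, \eqref{eq:near} implies
\[
F_\nu(\zeta+su)-F_\nu(\zeta)\ge-CM\Theta s .
\]
Integrate against $\varphi_\tau(\zeta)$, divide by $s$, and let $s\downarrow0$. The unit vector $u$ is arbitrary and $F_\nu$ does not depend on it. Hence $V(\nu):=\nabla(F_\nu*\varphi_\tau)(0)$ satisfies $\norm{V(\nu)}\le CM\Theta$.

The vector $V(\nu)$ is the sum of $G_\tau(\nu)$ and a term that is linear in $\nu$. With $\nu_i=\frac\eps2\delta_{\xi_i}$, we get
\[
\tfrac{\eps^2}2\norm{g_\tau(\xi_1,\xi_2)}=\norm{V(\nu_1+\nu_2)-V(\nu_1)-V(\nu_2)}\le CM\Theta .
\]
Taking the supremum in \eqref{eq:M} and dividing by $M$ gives $\eps^2\le C\big(\frac1{\eps d}+\frac\eps{\sqrt d}\big)$. Thus $\eps\le Cd^{-1/3}$.
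\end{proof}

\subsection{Arbitrary order}\label{sec:general}
For general $k$, we use only that $G_\tau$ is a polynomial of degree $k$ in the data distribution. The adversary spends one part of its budget on hiding the direction $u$. It spends the rest on creating a gradient that is as large as possible and that does not depend on $u$. The first lemma bounds all Taylor coefficients of $G_\tau$ by the size of that gradient.

\begin{lemma}[\textbf{Coefficient bound}]\label{lem:coef}
Let $g:\X^k\to\R^d$ be bounded, Borel, and symmetric, and put $G(Q)=\int g\,dQ^{\otimes k}$. Fix a finite measure $Q_\circ$ on $\X$ and $\eta>0$. Let $\mathcal V$ be the set of positive measures on $\X$ of mass at most $\eta$, and let $M:=\sup_{\nu\in\mathcal V}\norm{G(Q_\circ+\nu)}$. For $\nu\in\mathcal V$ and $1\le j\le k$, the function
\[
f_j(\xi_1,\dots,\xi_j):=\binom kj\int g(\xi_1,\dots,\xi_j,\cdot)\,d(Q_\circ+\nu)^{\otimes(k-j)}
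\]
satisfies $\norm{f_j}_\infty\le M\big(81k^2/(\eta j^2)\big)^j$.
\end{lemma}
\begin{proof}
Write $f_j[\Delta_1,\dots,\Delta_j]$ for the integral of $f_j$ against a product of signed measures. For every finite signed measure $\Delta$,
\begin{equation}\label{eq:taylor}
G(Q_\circ+\nu+\Delta)=G(Q_\circ+\nu)+\sum_{j=1}^kf_j[\Delta,\dots,\Delta].
\end{equation}
Let $\Delta\in\mathcal V-\nu$. Since $\mathcal V$ is convex, the polynomial $a\mapsto G(Q_\circ+\nu+a\Delta)$ has norm at most $M$ on $[0,1]$. Fact~\ref{fact:markov}, applied to its inner products with unit vectors, gives $\norm{f_j[\Delta,\dots,\Delta]}\le M(4k^2)^j/(2j)!$.

For $\Delta_1,\dots,\Delta_j\in\mathcal V-\nu$, put $\Delta_S=\sum_{i\in S}\Delta_i$. The polarization identity reads
\[
f_j[\Delta_1,\dots,\Delta_j]=\frac1{j!}\sum_{\emptyset\ne S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}f_j[\Delta_S,\dots,\Delta_S].
\]
Since $\Delta_S/|S|\in\mathcal V-\nu$, it increases the previous bound by a factor of at most $2^jj^j/j!\le(2e)^j$. Finally, each $\eta\delta_\xi=(\eta\delta_\xi-\nu)-(0-\nu)$ is a difference of two elements of $\mathcal V-\nu$. Multilinearity gives $\norm{f_j}_\infty\le M(16ek^2/\eta)^j/(2j)!$. The claim follows from $(2j)!\ge(2j/e)^{2j}$ and $4e^3<81$.
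\end{proof}

We hide the direction in Gaussian coordinates, following \cite{DKS,DKoS}. Let $(\pi_y)_{y\in\R}$ be a measurable family of measures on $\R$, each a finite nonnegative combination of point masses and unit-variance Gaussians. Put
\[
a_n(y):=\int H_n\,d\pi_y,\qquad K(\rho):=\sum_{n\ge1}\norm{a_n}_{L^2(\Gamma)}^2\,\rho^n .
\]
We assume that $\int a_0\,d\Gamma<\infty$ and that $K$ is finite on $[0,1)$. For a unit vector $u$, let $\Pi_u$ be the image of the measure $\pi_y(dt)\,\Gamma(dy)\otimes\mathcal N(0,I-uu^\top)(dz_\perp)$ under $(t,y,z_\perp)\mapsto(tu+z_\perp,y)$. Let $\Pi_\circ:=\mathcal N(0,I)\otimes a_0\Gamma$.

To return to $\X$, let $\Psi(z,y)$ be the pair $(z/\norm z,y/\norm z)$ with its second entry clipped to $[-1,1]$. We write $\Psi\Pi$ for an image measure. If $\pi_y=\delta_y$ for all $y$, then $z\sim\mathcal N(0,I)$ and $y=\ip uz$ under $\Pi_u$, so $\Psi\Pi_u=Q_u$.

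For a given unit vector $v$, we draw the direction as
\begin{equation}\label{eq:prior}
u=d^{-1/4}v+\sqrt{1-d^{-1/2}}\;\omega,\qquad\omega\text{ uniform on the unit sphere of }v^\perp .
\end{equation}
Then $\E u=d^{-1/4}v$. In the rest of this section, $\rho:=\ip u{u'}$ is the overlap of two independent draws. Its law does not depend on $v$.

\begin{lemma}[\textbf{Hidden directions}]\label{lem:hidden}
For $j\ge1$, the vector measure $\Lambda_j:=\E\big[u\,(\Pi_u-\Pi_\circ)^{\otimes j}\big]$ has total variation norm at most
\[
T_j:=\big(\E\big[|\rho|\,K(|\rho|)^j\big]\big)^{1/2}.
\]
Moreover, if $j\le d/8$, $0\le\beta\le\sqrt d$, and $n\ge1$, then
\begin{equation}\label{eq:moment}
\E\big[|\rho|^n(1-|\rho|)^{-j}e^{\beta|\rho|}\big]\le4^j(Cn/d)^{n/2}.
\end{equation}
\end{lemma}
\begin{proof}
For $0<\vartheta<1$, replace $z$ in each factor by $\vartheta z+\sqrt{1-\vartheta^2}\,z'$, with an independent $z'\sim\mathcal N(0,I)$. This fixes $\Pi_\circ$. By Fact~\ref{fact:hermite}, it turns $\Pi_u-\Pi_\circ$ into the measure with density
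\[
D_u(z,y)=\sum_{n\ge1}\vartheta^na_n(y)H_n(\ip uz)
\]
with respect to the probability measure $\mathcal N(0,I)\otimes\Gamma$. The same fact gives $\ip{D_u}{D_{u'}}_{L^2}=K(\vartheta^2\rho)$. The smoothed version of $\Lambda_j$ thus has density $\E[uD_u^{\otimes j}]$, whose squared $L^2$ norm is $\E[\rho K(\vartheta^2\rho)^j]\le T_j^2$. Its $L^1$ norm is therefore at most $T_j$. As $\vartheta\uparrow1$, the smoothed measures converge weakly to $\Lambda_j$. The first claim follows because the total variation norm is weakly lower semicontinuous.

For the second, write $\rho=d^{-1/2}+(1-d^{-1/2})\chi$, where $\chi$ has density at most $\sqrt d\,(1-\chi^2)^{(d-4)/2}$. We have $|\rho|\le d^{-1/2}+|\chi|$ and $1-|\rho|\ge(1-\chi^2)/4$. Also $(1-\chi^2)^{(d-4)/2-j}\le e^{-d\chi^2/4}$. Substituting $a=\sqrt d\,\chi$ bounds the left side of \eqref{eq:moment} by
\[
4^jd^{-n/2}\int_\R(1+|a|)^ne^{1+|a|-a^2/4}\,da\le4^j(Cn/d)^{n/2}.\qedhere
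\]
\end{proof}

The two lemmas combine into a criterion that no longer involves the loss.

\begin{proposition}[\textbf{Impossibility criterion}]\label{prop:criterion}
Let $\eta>0$. Suppose that, for all $u\in\Sph$ and all positive $\nu$ on $\X$ with $|\nu|\le\eta$, the measure $Q=\Psi\Pi_u+\nu$ satisfies $0<|Q|\le2$ and $\TV(Q/|Q|,Q_u)\le\eps$. If
\begin{equation}\label{eq:criterion}
\sum_{j=1}^k\Big(\frac{81k^2}{\eta j^2}\Big)^jT_j\le\frac12\,d^{-1/4},
\end{equation}
then no loss of order $k$ weakly tolerates $\eps$.
\end{proposition}
\begin{proof}
Suppose that one does, and apply Lemma~\ref{lem:coef} with $g=g_\tau$ and $Q_\circ=\Psi\Pi_\circ$. Fix $\nu\in\mathcal V$. Choose a unit vector $v$ with $\ip{G_\tau(Q_\circ+\nu)}v=-\norm{G_\tau(Q_\circ+\nu)}$, and draw $u$ from \eqref{eq:prior}. Use \eqref{eq:sign} with $s=1$, and then \eqref{eq:taylor} with $\Delta=\Psi\Pi_u-Q_\circ$. By Lemmas~\ref{lem:coef} and~\ref{lem:hidden},
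\begin{align*}
-2^kL\tau\le\E\ip{G_\tau(\Psi\Pi_u+\nu)}u
&\le-d^{-1/4}\norm{G_\tau(Q_\circ+\nu)}+\sum_{j=1}^k\norm{f_j}_\infty T_j\\
&\le d^{-1/4}\big(\tfrac12M-\norm{G_\tau(Q_\circ+\nu)}\big).
\end{align*}
Letting $\norm{G_\tau(Q_\circ+\nu)}$ approach its supremum $M$ gives $M\le2^{k+1}d^{1/4}L\tau$. Since $f_k=g_\tau$, Lemma~\ref{lem:coef} now yields $\norm{g_\tau}_\infty\le(81/\eta)^kM\to0$ as $\tau\downarrow0$. This contradicts Lemma~\ref{lem:smooth}.
\end{proof}

We apply the criterion twice. A small budget suffices to cancel the first Hermite moment.

\begin{theorem}[\textbf{The fourth-root barrier}]\label{thm:general}
There is a universal constant $C_0$ such that, for every $k\ge1$, no loss of order $k$ weakly tolerates a level $\eps\in[C_0kd^{-1/4},1]$.
\end{theorem}
\begin{proof}
Set $\eta=\eps/2$ and $b=2/\eps\ge2$, and take
\[
\pi_y=\delta_y+\frac{|y|}b\,\mathcal N(-b\sgn y,1).
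\]
Then $\Psi\Pi_u$ is $Q_u$ plus a positive measure of mass at most $1/b=\eps/2$. Hence the first hypothesis of Proposition~\ref{prop:criterion} holds. By Fact~\ref{fact:hermite},
\[
a_n(y)=H_n(y)+\frac{|y|}b\,\frac{(-b\sgn y)^n}{\sqrt{n!}} .
\]
Thus $a_1=0$ and $\norm{a_n}_{L^2(\Gamma)}^2\le2+2b^{2n-2}/n!$. For $0\le a<1$, it follows that
\[
K(a)\le\frac{2a^2}{1-a}+b^2a^2e^{b^2a}\le\frac{2b^2a^2e^{b^2a}}{1-a}.
\]
If $C_0\ge2$, then $k\le d^{1/4}\le d/8$ and $kb^2\le\sqrt d$. We may therefore apply \eqref{eq:moment} with $n=2j+1$ and $\beta=jb^2$ for each $j\le k$. Absorbing the factor $(Cj)^{1/4}$ into the exponential one, we obtain $T_j\le d^{-1/4}(Cb^2j/d)^{j/2}$. The $j$-th term in \eqref{eq:criterion} is consequently at most
\[
d^{-1/4}\Big(\frac{Ck^2}{\eps^2\sqrt d}\Big)^j\le d^{-1/4}\big(C/C_0^2\big)^j .
\]
For large $C_0$, these terms sum to at most $\frac12d^{-1/4}$.
\end{proof}

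With a large budget, the adversary can also delete clean samples and cancel seven moments. This is exactly enough to offset the factor $k^2$ in Markov's inequality up to $k\asymp d$.

\begin{theorem}[\textbf{Heavy contamination requires linear order}]\label{thm:linear}
No loss of order $k\le cd$ weakly tolerates $0.46$.
\end{theorem}
\begin{proof}
Put $\pi_y=0$ for $|y|>3/4$. For $|y|\le3/4$, let $F(y):=1.51+1.5y^2$, and note that
\[
\sum_{n=0}^3H_n(y)^2=\frac32+\frac32y^2-\frac12y^4+\frac16y^6\le F(y)-0.01 .
\]
Consider the functional $\mathcal L_y(f):=F(y)\int f\,d\Gamma-f(y)$. By the Cauchy--Schwarz inequality in the Hermite basis, $\mathcal L_y(f^2)\ge0.01\norm f_{L^2(\Gamma)}^2$ whenever $\deg f\le3$. Let $\pi_y$ be the sum of $\delta_y$ and the measure that Fact~\ref{fact:gauss} assigns to $\mathcal L_y$. Then $\pi_y$ agrees with $F(y)\Gamma$ on polynomials of degree at most $7$, so $a_1=\dots=a_7=0$. By continuity, its atoms lie in a fixed bounded interval. Fact~\ref{fact:hermite} gives $|a_n|\le C$ for all $n$, and hence $K(a)\le Ca^8/(1-a)$ on $[0,1)$.

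We have $0.546<\Gamma([-\frac34,\frac34])<0.547$ and $\int_{-3/4}^{3/4}y^2\,d\Gamma<0.096$. Thus $|\Pi_u|=\int_{-3/4}^{3/4}F\,d\Gamma<0.97$. With $\eta=0.03$, each measure $Q=\Psi\Pi_u+\nu$ has mass at most $1$, so $Q/|Q|\ge Q$. Both $Q$ and $Q_u$ dominate the measure contributed by the atoms $\delta_y$ with $|y|\le3/4$, whose mass exceeds $0.54$. Therefore $\TV(Q/|Q|,Q_u)\le0.46$.

For $k\le d/8$, estimate \eqref{eq:moment} with $n=8j+1$ and $\beta=0$ gives $T_j\le d^{-1/4}(Cj/d)^{2j}$. The $j$-th term in \eqref{eq:criterion} is thus at most $d^{-1/4}(Ck^2/d^2)^j$. Proposition~\ref{prop:criterion} applies when $k\le cd$ with $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Propositions~\ref{prop:extreme} and~\ref{prop:one}. Parts (b) and (c) follow from Theorem~\ref{thm:upper} together with Theorems~\ref{thm:two} and~\ref{thm:general}, respectively. Part (d) follows from Theorem~\ref{thm:linear} and Proposition~\ref{prop:extreme}.
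\end{proof}

\begin{remark}[\textbf{Update rules that are not gradients}]
The proof of Theorem~\ref{thm:general} applies to any bounded symmetric Borel kernel $g:\X^k\to\R^d$, such as a rule that aggregates the gradients of a mini-batch. It shows that, for $\eps\in[C_0kd^{-1/4},1]$, the inequalities $\ip{G(P)}u\ge0$ for all unit $u$ and all $P$ within $\eps$ of $Q_u$ force $g=0$. For such rules, pairs already attain the rate $d^{-1/4}$. Indeed, take the symmetrization of $\big(\lambda\sgn r_1+\sgn(\ip{x_1}{x_2}r_2)\big)x_1$ with $\lambda=d^{-1/4}$. For $\eps=c_0\lambda$ with $c_0$ small, Lemma~\ref{lem:corr}, \eqref{eq:clean}, and \eqref{eq:approx} give
\[
\ip{G(P)}u=\int\big(\lambda t\sgn r+t\,q(x,0)+O(\eps|t|)\big)\,dP\ge\frac{c\lambda-C\eps}{\sqrt d}-C\eps\lambda^2>0 .
\]
The exponent $1/3$ in Theorem~\ref{thm:main}(b) is therefore caused by the requirement that the update be the gradient of an objective.
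\end{remark}

\begin{remark}[\textbf{Matrix-valued alignment}]\label{rem:matrix}
In the distillation problem of \cite{KLA}, the labels are vectors $y=\overline Wx$. If the loss may depend on the features and the residual vectors, the threshold is again $\eps_k(d)$. In one direction, sum a scalar loss over the rows of $W$. Each row sees contamination at most $\eps$, and the sum is quasar-convex with the smallest of the row constants. In the other direction, restrict a given loss to targets, labels, and matrices that vanish outside the first row. This yields a scalar loss that tolerates the same level.
\end{remark}

\section{Discussion}\label{sec:discussion}
For noiseless regression with spherical features, we determined up to constant factors how much adversarial contamination a quasar-convex loss of each fixed order can tolerate. The approach of \cite{KLA} extends to corrupted data, and coupling three samples raises the tolerated fraction from order $d^{-1/2}$ to order $d^{-1/4}$. No loss of fixed order does better. The losses \eqref{eq:loss} take negative values, and their individual terms need not be quasar-convex even on clean data. The property appears only after averaging, so a term-by-term verification would not find them.

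Three questions remain open. First, the dependence on a growing order is not settled: for a small constant $\eps$, our bounds place the least order between $c\,\eps d^{1/4}$ and $Cd$. Second, we have not treated label noise, under which contamination moves the minimizer away from $\wb$. Third, our impossibility results concern monotonicity along rays, and they do not decide whether a loss of fixed order can avoid spurious local minima at higher contamination levels.

\end{document}
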